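# A short derivation of the minimal and minimal invariant Markov bases of decomposable models

Claude

*Autonomous unpublished manuscript*

We give a short proof of the classification, due to Hara, Aoki and Takemura, of the minimal Markov bases and the minimal invariant Markov bases of a decomposable model. The proof uses one operation, the exchange of a set of variables between two records. This operation parametrizes each fiber of sample size two, labels the orbits of moves of degree two, and connects every fiber. The only result quoted in the proof is that a chordal graph has a clique tree.

*Keywords:* clique tree; contingency table; data swapping; Gröbner basis; invariance; Markov basis

## 1. Introduction

A Markov basis is a set of moves that connects all contingency tables having the same prescribed marginals. Diaconis and Sturmfels (1998) showed how to use such a set for conditional tests of fit. For decomposable models, moves of degree two suffice (Dobra (2003); Hoşten and Sullivant (2002)). Hara, Aoki and Takemura (2010) determined which of these moves are needed. Their main result, consisting of their Theorems 1, 3 and 6, says the following. A fiber of sample size two has $2^{c-1}$ elements, where $c$ counts the connected components of an induced subgraph of the independence graph. A minimal Markov basis is a choice of a spanning tree on each such fiber. A minimal Markov basis among those invariant under permutations of levels is a choice of a basis of $\mathrm{GF}(2)^{c-1}$ for each induced subgraph. See also the monograph of Aoki *et al.* (2012).

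The proof in Hara *et al.* (2010) quotes three results: Dobra's theorem, the structure theorem for minimal Markov bases (Takemura and Aoki (2004)), and its invariant counterpart (Aoki and Takemura (2008)). The first of these is usually proved by decomposing the model and lifting moves from the pieces (see also Dobra and Sullivant (2004); Sullivant (2007)). Hara *et al.* then count a fiber by inductively reconstructing marginal tables. To treat invariance they standardize the fiber, determine its stabilizer, compute in the complete independence model, and transfer the answer back.

Our aim is to prove the whole classification without these steps. We let a vector space over $\mathrm{GF}(2)$ act on a table of two records by exchanging variables between them. A move of degree two is then labeled by the partition of the variables on which the records differ into those exchanged and those left in place. This label does not refer to levels, and it turns out to determine the orbit of the move. Hence no stabilizer and no reduction to a special model are required. In place of the three quoted results we prove that a set of moves connecting the fibers of sample size two connects every fiber. This is done by assembling one prescribed record along a clique tree, with no lifting of moves.

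Several ingredients have earlier sources. The criterion (3.1) for an exchange to preserve a marginal, and its reading in terms of connected components, are due to Takemura and Hara (2007). The link between connectivity and spanning over $\mathrm{GF}(2)$ is due to Hara *et al.* (2010). The exchanges across edges of a clique tree are the moves of Dobra (2003). Creating a common record and cancelling it is a form of distance reduction (Takemura and Aoki (2005)). Görgen *et al.* (2021) use a related exchange argument, with a reverse lexicographic order, for balanced staged trees.

Section 2 fixes the terminology. Section 3 describes the fibers and moves of degree two for any hierarchical model, and Sections 4.1 and 4.2 complete the proof of the classification. The remaining parts are applications: Section 4.3 treats uniqueness and Dobra's bases, and Section 5 treats Gröbner bases. Section 6 contains some final comments.

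## 2. Preliminaries

Let $\Delta=\{1,\dots,m\}$ be the set of variables, and let the variable $\delta$ have levels $0,\dots,I_\delta-1$, where $I_\delta\ge2$. A *cell* $i=(i_1,\dots,i_m)$ is a choice of one level for each variable, and $i_D$ is its restriction to $D\subset\Delta$. We regard a *table* $\mathbf n$ both as a vector of frequencies and as a finite multiset of cells, called its *records*. The number of records is the *sample size*. The table with the two records $i,j$ is written $(i)(j)$. The marginal $\mathbf n_D$ is the multiset of the restrictions of the records to $D$.

A hierarchical model is given by a generating class $\mathcal D=\{D_1,\dots,D_r\}$, a family of mutually incomparable sets with union $\Delta$. The *fiber* of a table consists of all tables with the same $D$-marginals for every $D\in\mathcal D$. Its *degree* is their common sample size. A *move* is the difference of two distinct tables in one fiber, taken up to sign. Its *degree* is the sample size of its positive part.

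A finite set $\mathcal M$ of moves turns each fiber into a graph, in which two tables are adjacent if their difference lies in $\mathcal M$. If all these graphs are connected, $\mathcal M$ is a *Markov basis*. It is *minimal* if no proper subset is a Markov basis. The group $G=S_{I_1}\times\dots\times S_{I_m}$ permutes the levels of the variables, and so acts on tables, fibers and moves. A $G$-invariant Markov basis is *minimal invariant* if no proper $G$-invariant subset is a Markov basis.

A cell is determined by its restrictions to $D_1,\dots,D_r$. Therefore two distinct tables in a degree two fiber have no record in common, and they are the positive and negative parts of their difference. Thus:

$(*)$ A move of degree two is the same thing as an edge between two distinct tables of one degree two fiber. No other move gives an edge in such a fiber.

The *independence graph* $\mathcal G$ has vertex set $\Delta$, two variables being adjacent if some $D\in\mathcal D$ contains both. We write $\mathcal G(W)$ for the subgraph induced on $W\subset\Delta$, and $c(W)$ for its number of connected components. The model is *decomposable* if $\mathcal G$ is chordal and $\mathcal D$ is its set of maximal cliques.

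A decomposable model has a *clique tree* $\mathcal T$, that is, a tree with vertex set $\mathcal D$ in which the cliques containing any given variable form a subtree (Gavril (1974); Lauritzen (1996)). Deleting an edge $e=\{D,D'\}$ cuts $\mathcal T$ into two parts. Let $V_e$ and $V'_e$ be the unions of the cliques in these parts. By the subtree property,
$$S_e:=V_e\cap V'_e=D\cap D'. \tag{2.1}$$

## 3. Structure of degree two fibers and moves

The model in this section is an arbitrary hierarchical model. For a table $\mathbf n=(i)(j)$, let $W=\{\delta\mid i_\delta\ne j_\delta\}$ be its set of *non-degenerate* variables. This set can be read from the one-dimensional marginals, so it depends only on the fiber. If $W=\varnothing$, the fiber has one element. From now on $W$ denotes a non-empty set.

*Swapping* a set $U$ of variables turns $\mathbf n$ into
$$\mathbf n^U=(j_U,i_{\Delta\setminus U})(i_U,j_{\Delta\setminus U}).$$
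This does not depend on the order of $i$ and $j$. Writing $+$ for symmetric difference, we have $(\mathbf n^U)^{U'}=\mathbf n^{U+U'}$ and $\mathbf n^W=\mathbf n$.

Under $+$, the unions of connected components of $\mathcal G(W)$ form a vector space of dimension $c(W)$ over $\mathrm{GF}(2)$. Let $\mathcal V(W)$ be its quotient by $\{\varnothing,W\}$, which has dimension $c(W)-1$. Its elements are unordered pairs $v=\{U,W\setminus U\}$, which we call *splits* of $W$. We put $\mathbf n^v=\mathbf n^U$.

**Theorem 1.** *Let $\mathbf n=(i)(j)$ have non-degenerate set $W$. Then $v\mapsto\mathbf n^v$ is a bijection from $\mathcal V(W)$ onto the fiber of $\mathbf n$. In particular, the fiber has $2^{c(W)-1}$ elements.*

**Proof.** A table in the fiber distributes the levels $i_\delta,j_\delta$ of each variable between its two records. Hence it equals $\mathbf n^U$ for some $U\subset W$.

Let $U\subset W$ and $D\subset\Delta$. The record $(j_U,i_{\Delta\setminus U})$ agrees with $i$ on $D$ exactly when $D$ misses $U$, and with $j$ exactly when $D$ misses $W\setminus U$. In either case the other record of $\mathbf n^U$ agrees on $D$ with the other record of $\mathbf n$. So
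$$(\mathbf n^U)_D=\mathbf n_D\iff D\text{ does not meet both }U\text{ and }W\setminus U. \tag{3.1}$$
Applied to all $D\in\mathcal D$, this says that $\mathbf n^U$ lies in the fiber if and only if $U$ is a union of components of $\mathcal G(W)$. Applied to $D=\Delta$, it says that $\mathbf n^U=\mathbf n$ if and only if $U\in\{\varnothing,W\}$. Hence $\mathbf n^U=\mathbf n^{U'}$ if and only if $U+U'\in\{\varnothing,W\}$. □

By $(*)$ and Theorem 1, each move of degree two has the form $\mathbf n-\mathbf n^v$ for a non-zero split $v$. Since $(\mathbf n^v)^v=\mathbf n$, both ends of the edge give the same $v$. We call it the *type* of the move.

Let $1_U$ be the cell with level $1$ on $U$ and level $0$ elsewhere. For a non-zero split $v=\{U,W\setminus U\}$, one move of type $v$ is
$$\mathbf z_v=(1_\varnothing)(1_W)-(1_U)(1_{W\setminus U}).$$

**Lemma 1.** *The moves of type $v$ form exactly the orbit $G(\mathbf z_v)$.*

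**Proof.** Permuting levels preserves the non-degenerate set and commutes with swapping, so it preserves types. Conversely, let $\mathbf n-\mathbf n^v$ be a move of type $v$, with $\mathbf n=(i)(j)$. Rename each level $i_\delta$ as $0$ and, for $\delta\in W$, rename $j_\delta$ as $1$. This sends the move to $\mathbf z_v$. □

**Remark.** Our fibers are non-empty by definition. For a general hierarchical model this cannot be replaced by pairwise consistency of the marginals, as is suggested after Theorem 1 of Hara *et al.* (2010). For example, no $2\times2\times2$ table has all three two-dimensional marginals equal to $(01)(10)$. Marginals realized by no table impose no condition on a Markov basis.

## 4. Markov bases for decomposable models

### 4.1. Minimal Markov bases

Assume from now on that the model is decomposable, and fix a clique tree $\mathcal T$. Number the cliques so that $D_1,\dots,D_k$ form a subtree for every $k$, for instance in order of distance from $D_1$. Put $H_k=D_1\cup\dots\cup D_k$.

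**Lemma 2.** *Let $x,i,j$ be cells and let $2\le k\le r$. Suppose that $i$ agrees with $x$ on $H_{k-1}$ and $j$ agrees with $x$ on $D_k$. Then some table in the fiber of $(i)(j)$ has a record that agrees with $x$ on $H_k$.*

**Proof.** Let $e$ be the edge joining $D_k$ to an earlier clique, with its sides named so that $H_{k-1}\subset V_e$ and $D_k\subset V'_e$. By (2.1), $S_e\subset H_{k-1}\cap D_k$, so $i$ and $j$ agree on $S_e$. Swapping $V'_e$ therefore gives one record equal to $i$ on $V_e$ and to $j$ on $V'_e$, and another with the roles reversed. The first agrees with $x$ on $H_k$. The fiber is unchanged because every clique lies in $V_e$ or in $V'_e$. □

The next statement is a form of Dobra's theorem.

**Theorem 2.** *A finite set $\mathcal M$ of moves is a Markov basis if and only if it connects every degree two fiber.*

**Proof.** Necessity is clear. For sufficiency we connect two tables $\mathbf n,\mathbf n'$ of one fiber by induction on the sample size, the case of size zero being trivial. Note that adding the same records to all tables on a path gives a path.

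Fix a record $x$ of $\mathbf n'$. For each $k$, every table in the fiber has a record agreeing with $x$ on $D_k$. In particular, $\mathbf n$ has a record agreeing with $x$ on $H_1$.

Suppose that we have moved from $\mathbf n$ to a table with a record $i$ that agrees with $x$ on $H_{k-1}$ but not on $H_k$. Another record $j$ of this table agrees with $x$ on $D_k$. Since $\mathcal M$ connects the fiber of $(i)(j)$, we can replace these two records by those given by Lemma 2, keeping the others fixed. The new table has a record agreeing with $x$ on $H_k$.

As $H_r=\Delta$, we eventually reach a table containing $x$. Remove one copy of $x$ from this table and from $\mathbf n'$. The remainders lie in one fiber and are connected by induction. Adding $x$ back completes the path. □

**Theorem 3.** *The minimal Markov bases are exactly the sets obtained by choosing, for each degree two fiber, a tree with that fiber as vertex set, and taking the union of the edge sets. The union is disjoint.*

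**Proof.** By Theorem 2 and $(*)$, moves of higher degree can always be discarded, and each move of degree two is a single edge in a single degree two fiber. So a set of moves is a minimal Markov basis if and only if it consists of a minimal connecting set of edges on each of these fibers. Such a set is a spanning tree. □

### 4.2. Minimal invariant Markov bases

By Lemma 1, an invariant set of moves of degree two is just a set of types. This gives the invariant classification directly.

**Theorem 4.** *The minimal invariant Markov bases are exactly the sets*
$$\bigcup_{\varnothing\ne W\subset\Delta}\ \bigcup_{v\in B_W}G(\mathbf z_v), \tag{4.1}$$
*where each $B_W$ is a basis of $\mathcal V(W)$. The union is disjoint, and $W$ contributes $c(W)-1$ orbits.*

**Proof.** Discarding the moves of degree greater than two from an invariant Markov basis leaves an invariant Markov basis. So we need only consider invariant sets of moves of degree two. By Lemma 1 these are the disjoint unions (4.1) with arbitrary sets $B_W\subset\mathcal V(W)\setminus\{0\}$.

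In a degree two fiber with non-degenerate set $W$, the neighbors of $\mathbf n$ are the tables $\mathbf n^v$ with $v\in B_W$. The tables reachable from $\mathbf n$ are therefore the $\mathbf n^v$ with $v$ in the span of $B_W$. By Theorem 1, the fiber is connected if and only if $B_W$ spans $\mathcal V(W)$.

Every $W$ occurs, namely for the fiber of $(1_\varnothing)(1_W)$. By Theorem 2, (4.1) is a Markov basis if and only if every $B_W$ spans. It is minimal invariant if and only if every $B_W$ is a minimal spanning set, that is, a basis. □

This completes the proof of the classification. To recover the coordinates in Theorem 6 of Hara *et al.* (2010), let $\Gamma_1,\dots,\Gamma_c$ be the components of $\mathcal G(W)$. Represent a split by its side $U$ that avoids $\Gamma_1$, and record which of $\Gamma_2,\dots,\Gamma_c$ lie in $U$. This identifies $\mathcal V(W)$ with $\mathrm{GF}(2)^{c-1}$, and the $\mathbf z_v$ with their representative moves. Their representative fiber is that of $(1_\varnothing)(1_W)$, and their group $S_2^{c-1}$ acts on it by the maps $\mathbf n\mapsto\mathbf n^v$. Its orbits on the moves of that fiber are again given by the types, so the second paragraph of the proof also yields their statement for a single fiber.

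***Example 1 (Complete independence of three variables).*** Let $\mathcal D=\{\{1\},\{2\},\{3\}\}$. Each two-element set $W$ has one non-zero split, so the types $1|2$, $1|3$ and $2|3$ are compulsory. The non-zero elements of $\mathcal V(\Delta)$ are $1|23$, $2|13$ and $3|12$, and any two of them form a basis. For all numbers of levels there are thus exactly three minimal invariant Markov bases, each with five orbits.

### 4.3. Uniqueness and Dobra's Markov bases

Dobra's set $\mathcal M^{\mathcal T}$ consists of the moves obtained by swapping $V'_e$ between two records that agree on $S_e$, where $e$ runs over the edges of $\mathcal T$. These are all the moves whose types are the non-zero splits
$$\{W\cap V_e,\ W\cap V'_e\},\qquad W\cap S_e=\varnothing. \tag{4.2}$$
So $\mathcal M^{\mathcal T}$ is invariant. It is a Markov basis, because each replacement in the proof of Theorem 2 is one such swap. We can now recover Corollary 1 and Theorems 4 and 7 of Hara *et al.* (2010).

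**Corollary 1.** *For any clique tree $\mathcal T$, the following are equivalent:*

(i) *the minimal Markov basis is unique;*

(ii) *$c(W)\le2$ for every $W$;*

(iii) *$\mathcal M^{\mathcal T}$ is a minimal Markov basis.*

**Proof.** Under (ii), each degree two fiber has at most two elements. The set of all moves of degree two is then the only Markov basis consisting of such moves, which gives (i) and (iii).

If (ii) fails, some $W$ has $c(W)=3$, and a corresponding fiber has four elements. It carries more than one spanning tree, so (i) fails. An invariant Markov basis uses at least two types in $\mathcal V(W)$, and each gives two edges on this fiber. Four edges on four vertices contain a cycle, so (iii) fails. □

**Corollary 2.** *$\mathcal M^{\mathcal T}$ is minimal invariant if and only if $\mathcal T$ is a path.*

**Proof.** If $\mathcal T$ is a path, let $V_e$ always be the side containing a fixed end. For each $W$, the sets $W\cap V_e$ then form a chain. The distinct non-empty proper subsets of $W$ in a chain, together with $W$, are linearly independent over $\mathrm{GF}(2)$. Hence the distinct non-zero splits (4.2) are independent in $\mathcal V(W)$. They span because $\mathcal M^{\mathcal T}$ is a Markov basis, and Theorem 4 applies.

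Otherwise $\mathcal T$ has three leaves. A leaf is not contained in its neighbor, so it has a variable lying in no other clique. Let $W$ consist of one such variable from each of the three leaves. Then $W$ misses every $S_e$, and the three leaf edges give three distinct types in the two-dimensional space $\mathcal V(W)$. They cannot all belong to a basis. □

## 5. Gröbner bases for decomposable models

Lemma 2 also yields the Gröbner basis in Theorem 9 of Hara *et al.* (2010), where the details of the proof are omitted. We identify tables with monomials and signed moves with binomials. We use the elementary fact that the standard monomials of the toric ideal of the model are the least tables of the fibers (Sturmfels (1996)).

List the variables so that every $H_k$ is an initial segment. Order the cells lexicographically, with the first variable most significant. In terms of the construction of Hara *et al.*, the boundary cliques are removed in the order $D_r,D_{r-1},\dots$, and we read the variables removed first as the least significant. Let $\prec$ be the graded reverse lexicographic order. For tables of equal size, $\mathbf n'\prec\mathbf n$ means that $\mathbf n'$ has the larger frequency at the smallest cell where they differ. Let $\mathbf n^*_{\mathcal F}$ be the least table of a fiber $\mathcal F$.

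**Theorem 5.** *The moves $\mathbf n-\mathbf n^*_{\mathcal F}$, where $\mathcal F$ has degree two and $\mathbf n\in\mathcal F\setminus\{\mathbf n^*_{\mathcal F}\}$, form the reduced Gröbner basis for $\prec$. They also form a minimal Markov basis.*

**Proof.** Suppose that $\mathbf n'\prec\mathbf n$ lie in one fiber. We must find two records of $\mathbf n$ forming a table that is not least in its own fiber. After cancelling common records, we may assume that $\mathbf n'$ has a record $x$ smaller than the smallest record $i$ of $\mathbf n$.

Let $k$ be least such that $i$ and $x$ differ on $D_k$. Every cell agreeing with $x$ on $H_k$ is then smaller than $i$. Choose a record $j$ of $\mathbf n$ agreeing with $x$ on $D_k$. We have $j>i$, which forces $k\ge2$. By Lemma 2, some table in the fiber of $(i)(j)$ has a record smaller than both $i$ and $j$. That table precedes $(i)(j)$, as required.

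The Gröbner basis is reduced because its leading terms are distinct monomials of degree two and its trailing terms are standard. On each degree two fiber it forms a star, so it is a minimal Markov basis by Theorem 3. □

## 6. Concluding remarks

Decomposability enters the classification only through Lemma 2, since Section 3 holds for every hierarchical model. In particular, for any such model the orbits of moves of degree two correspond to the unordered pairs of disjoint non-empty sets of variables with no edge of $\mathcal G$ between them.

The method does not extend directly to fibers of higher degree. With two records, the rearrangements of the levels of one variable form a group of order two, which is the source of the linear structure. With three records this group is not commutative, and a variable may take the same level on just two of the records. It would be useful to find a substitute for the type of a move in that setting.
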